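\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\uvec}{\mathbf{u}}
\newcommand{\vvec}{\mathbf{v}}
\newcommand{\wvec}{\mathbf{w}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\dv}{\nabla\cdot}
\newcommand{\dx}{\,d\mathbf{x}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label=\upshape(\roman*)}

\begin{document}

\title{Block preconditioning of regularized power-law flow: a short proof of the Helanow--Ahlkrona eigenvalue bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In ice-sheet models the pressure Schur complement is often approximated by a mass matrix, with or without viscosity scaling. Helanow and Ahlkrona bounded the resulting eigenvalues for the Picard and Newton linearizations of a regularized power law with exponent $1<p\le2$. We give a short, self-contained proof of their bounds in the same setting: conforming elements, Dirichlet conditions, an iterate with bounded strain rate and, for the lower bounds, discrete \emph{inf-sup} conditions. An eigenvalue is written as the energy of a single velocity field. One Cauchy--Schwarz inequality then gives both lower bounds, and completing a square under the integral gives both upper bounds. We restore a viscosity prefactor that is missing from one of the printed lower bounds, and without which that bound is false. The method also shows that, with viscosity scaling, the Picard upper bound holds for the Newton method whenever the iterate is pointwise divergence-free.
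\end{abstract}

\section{Introduction}\label{sec:intro}

Ice is a shear-thinning fluid: the faster it deforms, the lower its viscosity. A finite element simulation of its flow leads to a sequence of saddle-point systems, one for each Picard or Newton step, whose coefficients can vary over orders of magnitude. A block preconditioner for these systems needs an approximation of the pressure Schur complement. Two usual choices are the mass matrix $M$ and the mass matrix $M_\nu$ weighted by the inverse viscosity.

These choices were analyzed by \citet{GO} for Picard iterations and by \citet{He} for Newton iterations, for constitutive laws with a positive minimum viscosity. \citet[Proposition~1]{HA} obtained the corresponding bounds for the regularized power law used for ice, which has no such minimum. Their proof represents the Schur complement as a supremum of quotients over the velocity space. It estimates this supremum in four separate chains, using bounds for the linearized viscous term and two strain-rate lemmas quoted from the literature. The supremum representation is also used by \citet{Rudi}, and related variational formulas for general saddle-point problems are given by \citet{Park}. We know of no other proof of the power-law result.

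The purpose of this note is to prove that result with fewer steps. We fix one eigenvector and consider only the velocity that it drives. The supremum representation and the weighted divergence inequality of \citet[Lemma~1(ii)]{HA} are then not needed, and the four bounds follow from three displayed lines. What remains of the earlier argument is a pair of elementary energy estimates, which we prove in full.

The tools are classical. The pair formed by an eigenvector and its velocity solves the mixed eigenvalue problem used to compute \emph{inf-sup} constants \citep{Malkus,AR}, which \citet{HA} employ in their experiments. Bounding an energy by a pointwise maximization is the idea behind the complementary energy principle \citep[e.g.,][]{PS}.

Section~\ref{sec:problem} fixes the discrete problem, and Section~\ref{sec:prec} recalls the preconditioners and the \emph{inf-sup} conditions. Section~\ref{sec:theory} contains the proof, a comparison with the printed statement, and a refinement for the Newton method. Section~\ref{sec:summary} concludes.

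\section{Problem Formulation}\label{sec:problem}

\subsection{Governing Equations}

Let $\Omega\subset\mathbb{R}^d$, $d=2,3$, be open and bounded. The velocity $\uvec$, prescribed on $\partial\Omega$, and the pressure $\pi$ satisfy
\[
-\dv\Big(\nu_0(\varepsilon^2+|\bD\uvec|^2)^{\frac{p-2}{2}}\bD\uvec\Big)+\nabla\pi=\mathbf{f},
\qquad \dv\uvec=0\quad\text{in }\Omega.
\]
Here $\bD\uvec=\frac12(\nabla\uvec+\nabla\uvec^\top)$, $\nu_0>0$, $\varepsilon>0$ and $1<p\le2$. We write $X:Y$ and $|X|$ for the Frobenius product and norm, and $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$. The identity tensor satisfies $\bI:\bD\vvec=\dv\vvec$ and $|\bI|^2=d$.

\subsection{Linearization}

Let $\uvec^k$ be the current iterate, and let $\gamma=0$ for the Picard method and $\gamma=1$ for the Newton method. Put
\[
\nu=\nu_0(\varepsilon^2+|\bD\uvec^k|^2)^{\frac{p-2}{2}},\qquad
\bN=\frac{\bD\uvec^k}{(\varepsilon^2+|\bD\uvec^k|^2)^{1/2}},\qquad
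\theta=1+\gamma(p-2),
\]
so that $|\bN|\le1$ and $0<\theta\le1$. The linearized viscous term, denoted by $a'(\uvec^k)$ in \citet{HA}, is the symmetric form
\begin{equation}\label{eq:a}
a(\wvec,\vvec)=\int_\Omega\nu\Big(\bD\wvec:\bD\vvec-(1-\theta)(\bN:\bD\wvec)(\bN:\bD\vvec)\Big)\dx .
\end{equation}

\subsection{Discretization}

The velocity and pressure updates lie in finite-dimensional spaces $V_h\subset[H^1_0(\Omega)]^d$ and $Q_h\subset L^2(\Omega)$, with bases $\{\varphi_j\}$ and $\{\psi_i\}$. Taylor--Hood and MINI elements with mean-zero pressures are examples. The coefficient vector of a discrete function is marked by a hat. The matrix of one non-linear step is
\[
\begin{bmatrix}A&B^\top\\B&0\end{bmatrix},\qquad
A_{ij}=a(\varphi_j,\varphi_i),\qquad B_{ij}=-(\psi_i,\dv\varphi_j).
\]

\section{Preconditioning}\label{sec:prec}

The block preconditioner replaces the Schur complement $S=BA^{-1}B^\top$ by $\tilde S=M$ or $\tilde S=M_\nu$, where
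\[
M_{ij}=(\psi_i,\psi_j),\qquad (M_\nu)_{ij}=(\nu^{-1}\psi_i,\psi_j).
\]
The lower bounds for the eigenvalues of $\tilde S^{-1}S$ are expressed through constants $c_0,c_\nu>0$ such that
\begin{align}
c_0\|q\|&\le\sup_{\mathbf{0}\ne\vvec\in V_h}\frac{(q,\dv\vvec)}{\|\nabla\vvec\|}
&&\forall q\in Q_h,\label{eq:lbb}\\
c_\nu\|\nu^{-1/2}q\|&\le\sup_{\mathbf{0}\ne\vvec\in V_h}\frac{(q,\dv\vvec)}{\|\nu^{1/2}\bD\vvec\|}
&&\forall q\in Q_h.\label{eq:wlbb}
\end{align}
The first is the LBB condition. Its version with the full $H^1$ norm implies \eqref{eq:lbb} with the same constant. The second is the discrete form of the weighted condition of \citet{GO}, see Section~\ref{sec:infsup}. As in \citet{HA}, the two constants are data of the result, and we make no claim about how $c_\nu$ depends on $\varepsilon$.

\section{Theoretical Results}\label{sec:theory}

Throughout this section we make the same assumption on the iterate as \citet{HA}.

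\begin{assumption}\label{ass}
$\bD\uvec^k\in L^\infty(\Omega)$.
\end{assumption}

\noindent Since $p\le 2$, we then have
\[
0<\nu_-:=\nu_0(\varepsilon^2+\|\bD\uvec^k\|_\infty^2)^{\frac{p-2}{2}}\le\nu\le\nu_0\varepsilon^{p-2}=:\nu_+ .
\]
The following energy estimates are known \citep{Hirn,HA}. The identity in their proof is Korn's.

\begin{lemma}\label{lem}
The matrix $A$ is positive definite, and for all $\vvec\in[H_0^1(\Omega)]^d$:
\begin{enumerate}
\item $\theta\nu_-\|\dv\vvec\|^2\le a(\vvec,\vvec)\le\nu_+\|\nabla\vvec\|^2$,
\item $\theta\|\nu^{1/2}\bD\vvec\|^2\le a(\vvec,\vvec)\le\|\nu^{1/2}\bD\vvec\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Inserting $0\le(\bN:\bD\vvec)^2\le|\bD\vvec|^2$ in \eqref{eq:a} gives (ii). Two integrations by parts, first for compactly supported smooth $\vvec$ and then by density, give
\[
2\|\bD\vvec\|^2=\|\nabla\vvec\|^2+\sum_{i,j}(\partial_iv_j,\partial_jv_i)=\|\nabla\vvec\|^2+\|\dv\vvec\|^2 .
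\]
As $|\bD\vvec|\le|\nabla\vvec|$, it follows that $\|\dv\vvec\|\le\|\bD\vvec\|\le\|\nabla\vvec\|\le\sqrt2\|\bD\vvec\|$. Thus (ii) implies (i) and the definiteness of $A$.
\end{proof}

\begin{proposition}[Eigenvalue bounds of Helanow and Ahlkrona]\label{prop:main}
Let Assumption~\ref{ass} hold, let $\gamma\in\{0,1\}$, and let $\lambda$ be an eigenvalue of $\tilde S^{-1}S$.
\begin{enumerate}
\item If $\tilde S=M$ and \eqref{eq:lbb} holds, then
\[
\frac{c_0^2\,\varepsilon^{2-p}}{\nu_0}\le\lambda\le
\frac{(\varepsilon^2+\|\bD\uvec^k\|_\infty^2)^{\frac{2-p}{2}}}{\nu_0(1+\gamma(p-2))}.
\]
\item If $\tilde S=M_\nu$ and \eqref{eq:wlbb} holds, then
\[
c_\nu^2\le\lambda\le\frac{d}{1+\gamma(p-2)}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Since $S$ is symmetric and $\tilde S$ is symmetric positive definite, $\lambda$ is real and has a real eigenvector $\hat q$ with $\hat q^\top\tilde S\hat q=1$. This means $\|q\|=1$ in case (i) and $\|\nu^{-1/2}q\|=1$ in case (ii). Define $\wvec\in V_h$ by $A\hat w=-B^\top\hat q$. Then
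\begin{equation}\label{eq:key}
a(\wvec,\vvec)=(q,\dv\vvec)\quad\forall\vvec\in V_h,\qquad
a(\wvec,\wvec)=(q,\dv\wvec)=\hat q^\top S\hat q=\lambda .
\end{equation}

\emph{Lower bounds.} By \eqref{eq:key} and the Cauchy--Schwarz inequality for $a$,
\[
(q,\dv\vvec)\le\sqrt{\lambda\,a(\vvec,\vvec)}\qquad\forall\vvec\in V_h .
\]
With the right-hand estimates of Lemma~\ref{lem}, condition \eqref{eq:lbb} gives $c_0\le\sqrt{\lambda\nu_+}$ in case (i), and \eqref{eq:wlbb} gives $c_\nu\le\sqrt\lambda$ in case (ii).

\emph{Upper bounds.} For scalars or tensors $X,Y$ and $t>0$, expanding $|X-tY|^2\ge0$ shows that $2X:Y-t|Y|^2\le|X|^2/t$. By \eqref{eq:key} we have $\lambda=2(q,\dv\wvec)-a(\wvec,\wvec)$, so the left-hand estimates of Lemma~\ref{lem} give
\begin{align*}
\text{(i)}\quad\lambda&\le\int_\Omega\big(2q\,\dv\wvec-\theta\nu_-|\dv\wvec|^2\big)\dx
\le\int_\Omega\frac{q^2}{\theta\nu_-}\dx=\frac1{\theta\nu_-},\\
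\text{(ii)}\quad\lambda&\le\int_\Omega\big(2q\bI:\bD\wvec-\theta\nu|\bD\wvec|^2\big)\dx
\le\int_\Omega\frac{|q\bI|^2}{\theta\nu}\dx=\frac d\theta .\qedhere
\end{align*}
\end{proof}

The proof is now complete, and nothing below is needed for it.

\begin{remark}[The factor $\nu_0$]
In \citet{HA} the lower bound in (i) is printed as $c_0^2\varepsilon^{2-p}$, because the factor $\nu_0$ in $\nu_+$ is dropped in the last step of its derivation. Our bound equals the printed one for $\nu_0=1$ and is stronger for $\nu_0<1$. The printed one cannot hold for all $\nu_0$: for $\uvec^k=\mathbf{0}$ it exceeds the upper bound $\varepsilon^{2-p}/(\theta\nu_0)$ as soon as $\nu_0>1/(\theta c_0^2)$. The other three bounds are as printed.
\end{remark}

\begin{remark}[The constant pressure]
If the constants are kept in $Q_h$, they contribute a zero eigenvalue. The eigenvectors of the non-zero eigenvalues are $\tilde S$-orthogonal to them, that is, $(q,1)=0$ in case (i) and $(q,\nu^{-1})=0$ in case (ii). The proof applies the \emph{inf-sup} condition only to the eigenvector at hand. It therefore bounds all non-zero eigenvalues when \eqref{eq:lbb} or \eqref{eq:wlbb} is assumed only for such $q$.
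\end{remark}

\subsection{The \emph{inf-sup} constant $c_\nu$}\label{sec:infsup}

\citet{HA} display the weighted condition with a supremum over $H_0^1$. Their proof applies it on $V_h$, and they compute $c_\nu$ on $V_h\times Q_h$, so the condition they use is \eqref{eq:wlbb}.

This hypothesis cannot be weakened for the Picard method. Let $\gamma=0$, so that $a(\vvec,\vvec)=\|\nu^{1/2}\bD\vvec\|^2$, and suppose that the smallest eigenvalue $\lambda_{\min}$ of $M_\nu^{-1}S$ is positive. For any $0\ne q\in Q_h$, the velocity defined by $A\hat w=-B^\top\hat q$ satisfies
\begin{equation}\label{eq:converse}
\frac{(q,\dv\wvec)}{\|\nu^{1/2}\bD\wvec\|}=(\hat q^\top S\hat q)^{1/2}\ge\sqrt{\lambda_{\min}}\,\|\nu^{-1/2}q\| .
\end{equation}
Hence the bound $\lambda_{\min}\ge c_\nu^2$ is equivalent to \eqref{eq:wlbb}. Appendix~\ref{app} shows that the continuous constant cannot be used in its place.

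\subsection{A refined upper bound for the Newton method}

Because the upper bounds were obtained pointwise, we can keep track of the one direction in which the Newton term acts. We are not aware of an earlier statement of the resulting bound.

\begin{proposition}\label{prop:sharp}
Under Assumption~\ref{ass}, every eigenvalue $\lambda$ of $M_\nu^{-1}S$ satisfies
\[
\lambda\le d+(1-\theta)\left\|\frac{(\dv\uvec^k)^2}{\varepsilon^2+\theta|\bD\uvec^k|^2}\right\|_\infty\le\frac d\theta .
\]
In particular, $\lambda\le d$ for both methods if $\dv\uvec^k=0$ almost everywhere.
\end{proposition}

\begin{proof}
Take $q$ and $\wvec$ as in \eqref{eq:key}, with $\|\nu^{-1/2}q\|=1$. At a given point write $\bN=|\bN|Z$ with $|Z|=1$, and decompose
\[
\bD\wvec=eZ+E,\qquad\bI=\tau Z+J,\qquad E:Z=J:Z=0 .
\]
Then $|J|^2=d-\tau^2$. With $t=1-(1-\theta)|\bN|^2\in[\theta,1]$, the integrand of $\lambda=2(q,\dv\wvec)-a(\wvec,\wvec)$ is
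\[
\big(2q\tau e-t\nu e^2\big)+\big(2qJ:E-\nu|E|^2\big)
\le\frac{q^2}{\nu}\Big(d+\tau^2\,\frac{1-t}{t}\Big),
\]
where a square has been completed in each bracket. Since $\tau|\bN|=\bI:\bN$,
\[
\tau^2\,\frac{1-t}{t}=\frac{(1-\theta)(\dv\uvec^k)^2}{\varepsilon^2+\theta|\bD\uvec^k|^2}.
\]
Integration gives the first inequality. The second follows from $\tau^2\le d$ and $t\ge\theta$.
\end{proof}

\begin{remark}
For ice ($p=4/3$) and a divergence-free iterate, the Newton bound drops from $3d$ to $d$. Taylor--Hood and MINI iterates are in general only discretely divergence-free, so for them the additional term has to be evaluated from $\uvec^k$.
\end{remark}

\section{Summary and Conclusion}\label{sec:summary}

For the regularized power law with $1<p\le2$, conforming elements, Dirichlet conditions and a bounded strain rate, the eigenvalue bounds of \citet{HA}, with the factor $\nu_0$ restored, follow from the identity \eqref{eq:key} and two elementary energy estimates. The discrete \emph{inf-sup} conditions enter only the lower bounds, through a single Cauchy--Schwarz inequality. The upper bounds come from completing a square at each point. For $M_\nu$ this identifies the constant $d$ as $|\bI|^2$, and it shows that a Newton eigenvalue can exceed $d$ only if the current iterate is not pointwise divergence-free.

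\appendix
\section{The continuous \emph{inf-sup} constant does not suffice}\label{app}

Let $\Omega=(0,1)^2$, $p=2$ and $\nu_0=1$, so that $\nu=1$. On a bounded connected Lipschitz domain, \eqref{eq:lbb} holds with a positive constant when $V_h$ is replaced by $[H_0^1(\Omega)]^d$ and $Q_h$ by the mean-zero functions in $L^2(\Omega)$ \citep[Chapter~I]{GR}. Since $\|\bD\vvec\|\le\|\nabla\vvec\|$, the continuous counterpart of $c_\nu$ is also positive.

Cut $\Omega$ into $n$ vertical strips of width $1/n$, split each strip along a diagonal, and use MINI elements with mean-zero pressures. There are no interior vertices, so $V_h$ consists of vector multiples of the element bubbles $b_K$ and their sums. Testing with $-\sum_K b_K\nabla q$ shows that \eqref{eq:lbb} holds on each mesh with some $c_0>0$.

The pressure $q=\sqrt{12}\,(x_1-\frac12)$ has $\|q\|=1$. Every $\vvec\in V_h$ vanishes on the sides of each strip, so the one-dimensional Poincar\'e inequality gives
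\[
(q,\dv\vvec)=-\sqrt{12}\int_\Omega v_1\dx
\le\frac{\sqrt{12}}{n}\|\partial_1v_1\|\le\frac{\sqrt{12}}{n}\|\bD\vvec\| .
\]
By \eqref{eq:converse}, $\lambda_{\min}\le12/n^2$. For large $n$ this is smaller than the square of the continuous constant.

\end{document}
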